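# EXACT EIGENVALUE RANGES FOR RANK MODIFICATIONS OF SEMI-DEFINITE MATRICES WITH APPLICATIONS TO SECANT UPDATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block BFGS update lowers the rank of a matrix $H$ by $k$ and then restores it, using the action of a Hessian $G$ on $k$ directions. Chu, Funderlic and Golub characterized the restorations that maintain positive definiteness. This paper sharpens their statement about the sign of one eigenvalue to the exact range of every eigenvalue. Let $H$ be positive semi-definite of rank at least $k$, and let $G$ be positive definite with prescribed spectrum. As the directions and the eigenvectors of $G$ vary, each eigenvalue of the update fills an interval, and a finite list of inequalities decides whether that interval reaches a given level $\tau>0$. Apart from counting conditions, they are Horn's inequalities in the variables $\arccos\sqrt{x/\tau}$ and $\operatorname{arccosh}\sqrt{x/\tau}$. For positive definite $H$, the two outermost endpoints, and all endpoints when $k=1$, are expressed through the roots of a cubic. Attained bounds follow for the extreme eigenvalues after any number of updates along arbitrary directions.

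**Key words.** Rank reduction, rank restoration, BFGS update, DFP update, block quasi-Newton methods, Horn inequalities

**AMS(MOS) subject classifications.** 15A42, 65F15, 65K05, 90C53

## 1. Introduction.

A quasi-Newton method for minimizing a smooth function on $R^n$ keeps a symmetric matrix $H$ in place of the Hessian. After a step $s$ that changes the gradient by $y$, the BFGS formula replaces $H$ by

$$H_+=H-\frac{Hss^TH}{s^THs}+\frac{yy^T}{y^Ts}. \tag{1}$$

Here $y=Gs$, where $G$ is the mean Hessian along the step. It is positive definite when the function is uniformly convex. The DFP update of an inverse approximation is the same formula with $s$ and $y$ exchanged. Everything below therefore applies to DFP with $G^{-1}$ in place of $G$.

Chu, Funderlic and Golub [4] read (1) as a *rank reduction* followed by a *rank restoration*, and they allowed both steps to have rank $k$:

$$H_+=H-M+P,\qquad M=HS(S^THS)^{-1}S^TH, \tag{2}$$

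where $S$ is $n\times k$ and $P=Y\Lambda^{-1}Y^T$ is a full rank factorization of a symmetric matrix of rank $k$. Their main result [4, Corollary 3.4] concerns positive definite $H$. It says that $H_+$ is positive definite if and only if $P$ is positive semi-definite and $Y^TS$ is nonsingular.

These restorations are exactly the matrices

$$P=GS(S^TGS)^{-1}S^TG,\qquad G \text{ positive definite}. \tag{3}$$

Indeed, (3) has both properties. Conversely, if $P$ has them, then (3) holds with $G=P+\Pi$, where $\Pi$ is the orthogonal projector onto the complement of the range of $S$. Formulas (2) and (3) make up the block BFGS update [10, 17, 18], which satisfies $H_+S=GS$.

The theorem of [4] shows that the eigenvalues of this update are positive. We ask where they can lie, given the eigenvalues of $H$ and $G$. Theorem 3.3 answers this question exactly for each eigenvalue, for every $n>k$, and for singular positive semi-definite $H$ as well. For example, let $H$ be positive definite with least eigenvalue $h$, let $G$ have extreme eigenvalues $\mu\le L$, and suppose $h\le L$. Then the least possible eigenvalue of $H_+$ is the square of the least positive root of

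$$t^3-(h+\mu+L)\,t+2\sqrt{h\mu L}.$$

Inner eigenvalues depend on more of the two spectra. Their extremes cannot in general be found from examples of order two.

Earlier spectral results are of several kinds. Fletcher [5] showed that, on a quadratic, the eigenvalues of $G^{-1}H$ move monotonically toward one. Gratton, Sartenaer and Tshimanga [11] proved interlacing theorems for the block update. After a congruence, both treat the case $G=I$ of our question. For general $G$ the usual tool is the trace and determinant estimate of Byrd and Nocedal [3], from which D. Li [16] recently obtained dimension-independent bounds for a safeguarded limited memory method. Bradley and Greif [2] bound the least eigenvalue of a sum of singular semi-definite matrices through a principal angle. None of these determines the range of an eigenvalue of $H_+$ for general $G$.

The closest result mathematically is the description, by Li and Poon [15] and by Fomin, Fulton, Li and Poon [6], of the singular values of an off-diagonal block of a Hermitian matrix with given spectrum. Their problem is the limit of ours when $G$ is nearly scalar. Our main step is to show that, in suitable variables, the limiting answer is exact for the nonlinear problem.

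In §2 we collect the tools. In §3 we prove a trace identity for extremal directions, deduce a linearization theorem, and then prove the spectral restoration theorem. That section ends with the classical BFGS formula and with repeated updates. In §4 we summarize and note what remains open.

## 2. Preliminaries.

All matrices are real. Eigenvalues $\lambda_i(\cdot)$ and singular values $\sigma_i(\cdot)$ are listed in decreasing order. We assume $1\le k<n$ and put $d=n-k$. For symmetric $Z$ with $S^TZS$ nonsingular, write

$$Z/S:=Z-ZS(S^TZS)^{-1}S^TZ .$$

This matrix annihilates $S$ and depends only on the range of $S$. We therefore identify $S$ with its range and take its columns orthonormal. The columns of $S_\perp$ are an orthonormal basis of the complement $S^\perp$. In this notation $H-M=H/S$ and $P=G-G/S$.

LEMMA 2.1. (Weyl) *For symmetric $A$ and $B$ of order at least $i+l-1$,*
$$\lambda_{i+l-1}(A+B)\le\lambda_i(A)+\lambda_l(B).$$

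This classical inequality controls the reduction step. Let $H$ be positive semi-definite of rank $\nu\ge k$, with eigenvalues $\eta_1\ge\dots\ge\eta_n$. For $1\le i\le d$ define

$$a_i^-:=\eta_{i+k},\qquad a_i^+:=\begin{cases}\eta_i,& i\le \nu-k,\\ 0,& i>\nu-k.\end{cases} \tag{4}$$

LEMMA 2.2. (Reduction Lemma) *If $S^THS$ is nonsingular, the eigenvalues $a_1\ge\dots\ge a_d$ of $H/S$ on $S^\perp$ satisfy $a_i^-\le a_i\le a_i^+$. Each of the vectors $a^-$ and $a^+$ is attained by some $S$ in the range of $H$.*

*Proof.* The matrix $M$ is positive semi-definite of rank $k$. By [4, Lemma 2.4 and Theorem 3.1], $H/S$ is positive semi-definite of rank $\nu-k$. Lemma 2.1 now gives the bounds. For equality, let $S$ be spanned by eigenvectors for $\eta_1,\dots,\eta_k$ or for $\eta_{\nu-k+1},\dots,\eta_\nu$. □

For $\mathcal I=\{i_1<\dots<i_r\}$ let $\pi(\mathcal I)$ be the partition $(i_r-r,\dots,i_1-1)$. Three subsets $\mathcal I,\mathcal J,\mathcal K$ of $\{1,\dots,p\}$ of a common size $r$, $1\le r\le p$, form a *Horn triple* if the Littlewood–Richardson coefficient $c^{\pi(\mathcal K)}_{\pi(\mathcal I)\pi(\mathcal J)}$ is positive. These triples are generated by a finite recursion [8, 12]. The next result is due to Friedland [7] and Fulton [9], and rests on the work of Klyachko [13] and of Knutson and Tao [14]. That the matrices may be taken real follows from [1, Theorem 4.2]; see also [8].

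LEMMA 2.3. (Horn Inequalities) *Let $\alpha,\beta,\beta'\in R^p$ be weakly decreasing. There are symmetric matrices $B,B'$ with eigenvalues $\beta,\beta'$ and with $\lambda_l(B+B')\ge\alpha_l$ for all $l$ if and only if*
$$\sum_{l\in\mathcal K}\alpha_l\le\sum_{i\in\mathcal I}\beta_i+\sum_{i\in\mathcal J}\beta'_i$$
*for every Horn triple.*

Given $\varphi_1\ge\dots\ge\varphi_m$ and $\alpha_1\ge\dots\ge\alpha_p>0$ with $2p\le m$, we say that $\alpha$ is *admissible for* $\varphi$ if

$$\sum_{l\in\mathcal K}\alpha_l\le\sum_{i\in\mathcal I}\varphi_i-\sum_{i\in\mathcal J}\varphi_{m+1-i} \tag{5}$$

for every Horn triple in $\{1,\dots,p\}$. We need the following form of the theorem of [15, 6], and include its short proof.

LEMMA 2.4. (Off-Diagonal Block Lemma) *Let $\Phi$ be symmetric with eigenvalues $\varphi_1\ge\dots\ge\varphi_m$, let $1\le p\le\min(k,m-k)$, and let $\alpha_1\ge\dots\ge\alpha_p>0$. There is a $k$-dimensional $S$ with $2\sigma_l(S_\perp^T\Phi S)\ge\alpha_l$ for $l\le p$ if and only if $\alpha$ is admissible for $\varphi$.*

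*Proof.* Given $S$, choose $p$ orthonormal columns $S_1$ in $S$ and $X_1$ in $S^\perp$ with $X_1^T\Phi S_1=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$. Each of $Z_\pm=(S_1\pm X_1)/\sqrt2$ has orthonormal columns, and
$$Z_+^T\Phi Z_++(-Z_-^T\Phi Z_-)=2\operatorname{diag}(\sigma_1,\dots,\sigma_p).$$
By Cauchy interlacing, the eigenvalues of the two summands are at most $(\varphi_1,\dots,\varphi_p)$ and $(-\varphi_m,\dots,-\varphi_{m-p+1})$. Lemma 2.3 gives (5).

Conversely, take $B,B'$ from Lemma 2.3 with these two spectra. In a suitable orthonormal basis, $\Phi=B\oplus(-B')\oplus\Phi_0$. Let $S$ be spanned by the vectors $(z,z,0)$ and by $k-p$ eigenvectors of $\Phi_0$. Then $S_\perp^T\Phi S$ is $(B+B')/2$ bordered by zeros. □

We now connect the restoration step with a level $\tau>0$.

LEMMA 2.5. (Inertia Lemma) *Let $G$ be positive definite, $P=G-G/S$, $C=S^TGS$ and $B=S_\perp^TGS$. Suppose that $C-\tau I$ is nonsingular. If $A$ is symmetric and $AS=0$, then $A+P-\tau I$ is congruent to $(C-\tau I)\oplus(S_\perp^TAS_\perp-W)$, where*

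$$W:=S_\perp^T\big[G/S-(G-\tau I)/S\big]S_\perp=\tau I+\tau BC^{-1}(C-\tau I)^{-1}B^T. \tag{6}$$

*Proof.* In the basis $[S\ \ S_\perp]$,
$$A+P-\tau I=\begin{bmatrix}C-\tau I&B^T\\ B&S_\perp^TAS_\perp+BC^{-1}B^T-\tau I\end{bmatrix}.$$
Eliminate the off-diagonal blocks. Both expressions in (6) equal $\tau I+B[(C-\tau I)^{-1}-C^{-1}]B^T$. □

We regard $W$ as an operator on $S^\perp$. Define

$$\phi(x):=\begin{cases}\arccos\sqrt{x/\tau},&0\le x\le\tau,\\ \operatorname{arccosh}\sqrt{x/\tau},&x\ge\tau.\end{cases} \tag{7}$$

Call $G$ *one-sided* if its spectrum lies in $(0,\tau)$ or in $(\tau,\infty)$. By (6), the spectrum of $W$ then lies in $(0,\tau]$ or in $[\tau,\infty)$, respectively. The values of $\phi$ at the eigenvalues of $W$, arranged as
$$\delta_1(G,S)\ge\delta_2(G,S)\ge\dots\ge0,$$
will be called the *angles of the restoration*.

## 3. Main Results.

The first two theorems determine how large the angles can be. In both, $G$ is one-sided of order $m$, the matrix $\Phi=\phi(G)$ has eigenvalues $\varphi_1\ge\dots\ge\varphi_m>0$, and
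$$1\le p\le\min(k,m-k),\qquad \alpha_1\ge\dots\ge\alpha_p>0.$$
We scale so that $\tau=1$. Put $(\kappa,c,s)=(-1,\cos,\sin)$ if the spectrum of $G$ lies below 1, and $(\kappa,c,s)=(1,\cosh,\sinh)$ if it lies above. Then $G=c(\Phi)^2$ and $c^2-1=\kappa s^2$.

For sums of Hermitian matrices, the idea that an extremal configuration splits off a block obeying a trace identity goes back to Horn [12]. Our problem is nonlinear, but the identity turns out to be linear in the variables (7).

THEOREM 3.1. (Trace Theorem) *Let*
$$\theta:=\max_{\dim S=k}\ \min_{l\le p}\ \delta_l(G,S)/\alpha_l .$$
*If $\theta>0$, there are an integer $r\ge1$, disjoint $r$-element subsets $\mathcal I_+,\mathcal I_-$ of $\{1,\dots,m\}$, and indices $l_1,\dots,l_r\le p$, not necessarily distinct, such that*

$$\theta\,(\alpha_{l_1}+\dots+\alpha_{l_r})=\sum_{i\in\mathcal I_+}\varphi_i-\sum_{i\in\mathcal I_-}\varphi_i. \tag{8}$$

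*Proof.* Fix a maximizing $S$. Call an eigenvalue $w$ of $W$ *active* if $\phi(w)=\delta_l=\theta\alpha_l$ for some $l\le p$. An active eigenvalue is neither 0 nor 1.

*Step 1: the optimality condition.* Rotating $S$ is equivalent to fixing $S$ and replacing $G$ by $e^{\epsilon\Omega}Ge^{-\epsilon\Omega}$, with $\Omega$ skew-symmetric. Let $\dot G=\Omega G-G\Omega$ and $\dot W$ be the derivatives at $\epsilon=0$.

Suppose that, for some $\Omega$, the compression of $\kappa\dot W$ to every active eigenspace were positive definite. By first order perturbation theory, all angles arising from active eigenvalues would increase strictly for small $\epsilon>0$. This contradicts maximality. So the linear space of these tuples of compressions misses the cone of positive definite tuples. By separation, it is orthogonal to a nonzero tuple of positive semi-definite matrices. Diagonalizing the latter, we obtain orthonormal eigenvectors $x_1,\dots,x_r\in S^\perp$ of $W$, with active eigenvalues $w_a$, and weights $\rho_a>0$, such that

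$$\sum_a\rho_a\,x_a^T\dot Wx_a=0\quad\text{for all }\Omega. \tag{9}$$

Put $X=[x_1,\dots,x_r]$, $\Lambda=\operatorname{diag}(w_a)$, $R=\operatorname{diag}(\rho_a)$ and
$$U=X-SC^{-1}S^TGX,\qquad V=X-S(C-I)^{-1}S^T(G-I)X .$$
Then $GU=(G/S)X$ and $(G-I)V=((G-I)/S)X$. Hence

$$S^TGU=0,\qquad S^T(G-I)V=0,\qquad GU-(G-I)V=X\Lambda. \tag{10}$$

Differentiating the two reduced matrices in (6) gives $X^T\dot WX=U^T\dot GU-V^T\dot GV$. With
$$\Gamma:=URU^T-VRV^T,$$
condition (9) reads $\operatorname{tr}\big(\Omega(G\Gamma-\Gamma G)\big)=0$ for all $\Omega$. Since $G\Gamma-\Gamma G$ is skew-symmetric, $\Gamma$ commutes with $G$.

*Step 2: an invariant subspace.* The columns of $D:=V-U$ lie in $S$, and (10) gives $GD=V-X\Lambda$. Multiplying by $X^T$ and by $U^T$, we find

$$X^TGD=I-\Lambda,\qquad U^TV=\Lambda. \tag{11}$$

In particular $D$ has rank $r$. So $Z:=[U\ \ V]$ has rank $2r$, because $U$ and $V$ both project onto $X$ in $S^\perp$. Thus $\Gamma$ has $r$ positive and $r$ negative eigenvalues. Its range $\mathcal U$ is the range of $Z$, and it is invariant under $G$.

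By (10), the columns of $X$ lie in $\mathcal U$. Hence $\mathcal U$ is spanned by $X$ and $D$, and $U=X+DT$ for some square matrix $T$. Introduce the definite matrices
$$E=D^TGD,\qquad E'=D^T(G-I)D,\qquad N=U^TGU,\qquad N'=V^T(G-I)V.$$
The relations $D^TGU=0$ and $D^T(G-I)V=0$, together with (11), give $ET=\Lambda-I$ and $E'(T+I)=\Lambda-I$. Therefore

$$(E')^{-1}-E^{-1}=(\Lambda-I)^{-1}. \tag{12}$$

The same two relations give

$$Z^TGZ=\begin{bmatrix}N&N\\N&N+E\end{bmatrix},\qquad Z^T(G-I)Z=\begin{bmatrix}N'+E'&N'\\N'&N'\end{bmatrix}. \tag{13}$$

Comparing the off-diagonal blocks with (11) shows that $N-N'=\Lambda$.

*Step 3: normalization of the weights.* Since $\Gamma=Z\operatorname{diag}(R,-R)Z^T$, equation (13) gives
$$Z^TG\Gamma(G-I)Z=\begin{bmatrix}NRE'&0\\NRE'-ERN'&-ERN'\end{bmatrix}.$$
The left side is symmetric. Hence $K:=NRE'=ERN'$ is symmetric, and

$$RN=(E')^{-1}K,\qquad RN'=E^{-1}K. \tag{14}$$

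Subtracting and using (12), we obtain $K=R\Lambda(\Lambda-I)$. It follows that
$$\Gamma^2G(G-I)\,Z=Z\operatorname{diag}(RK,RK).$$
So the $a$th columns of $U$ and $V$ are eigenvectors of the symmetric matrix $\Gamma^2G(G-I)$, with the nonzero eigenvalue $\rho_a^2w_a(w_a-1)$.

Retain only the indices $a$ for which this eigenvalue is the same as for $a=1$. Distinct eigenspaces are orthogonal, so this replaces $\Gamma$ by its product with a spectral projector of $\Gamma^2G(G-I)$. The new $\Gamma$ still commutes with $G$, and all the identities above hold for the smaller family. After scaling the weights we may assume $RK=\kappa I$. Writing $\omega_a=\phi(w_a)$, we then have

$$\Lambda=\operatorname{diag}\big(c(\omega_a)^2\big),\qquad R^{-1}=\operatorname{diag}\big(c(\omega_a)s(\omega_a)\big),\qquad RE'=\kappa(RN)^{-1}. \tag{15}$$

*Step 4: a determinant.* On $\mathcal U$ we now have $\Gamma^2G(G-I)=\kappa I$. Choose an orthonormal basis of $\mathcal U$ consisting of common eigenvectors of $G$ and $\Gamma$. Their eigenvalues are $c(\varphi_i)^2$ and $\varepsilon_i/(c(\varphi_i)s(\varphi_i))$, where $i$ runs over $2r$ distinct indices. The sign $\varepsilon_i$ is $+1$ on an $r$-element set $\mathcal I_+$ and $-1$ on an $r$-element set $\mathcal I_-$.

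We compute the determinant of $I+z\kappa\Gamma(G-I)$ on $\mathcal U$ in two bases. By (13) and (15), its matrix in the basis $Z$ is
$$\begin{bmatrix}I+z\kappa RN'+z(RN)^{-1}&z\kappa RN'\\-z\kappa RN'&I-z\kappa RN'\end{bmatrix}.$$
Add the second block row to the first, and then subtract the second block column from the first. The result is
$$\begin{bmatrix}z(RN)^{-1}&I\\-I&I-z\kappa RN'\end{bmatrix}.$$
Comparison with the eigenvector basis gives, for all complex $z$,

$$\prod_{i\in\mathcal I_+\cup\mathcal I_-}\Big(1+z\varepsilon_i\frac{s(\varphi_i)}{c(\varphi_i)}\Big)=\frac{\det(N+zR^{-1}-\kappa z^2N')}{\det N}. \tag{16}$$

If $\kappa=1$, the matrix on the right at $z=\pm1$ is $\Lambda\pm R^{-1}=\operatorname{diag}(e^{\pm\omega_a}\cosh\omega_a)$. Dividing the two resulting equations gives

$$\sum_i\varepsilon_i\varphi_i=\sum_a\omega_a. \tag{17}$$

If $\kappa=-1$, put $z=\mathrm i\xi$ with $0\le\xi\le1$. The matrix $N-\xi^2N'$ is positive definite, because $N'$ is negative definite. The sum of the arctangents of the eigenvalues of $\xi(N-\xi^2N')^{-1}R^{-1}$ is therefore a continuous argument of the right side of (16). A continuous argument of the left side is $\sum_i\arctan(\xi\varepsilon_i\tan\varphi_i)$. Both vanish at $\xi=0$, so they agree at $\xi=1$. There $(N-N')^{-1}R^{-1}=\operatorname{diag}(\tan\omega_a)$, and (17) follows again.

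Each $w_a$ is active, so $\omega_a=\theta\alpha_{l_a}$ for some $l_a\le p$. Thus (17) is (8). □

Identity (8) does not say which index sets occur. It does confine $\theta$ to a finite set, which allows us to deform the problem into Lemma 2.4. Deformation to a linear limit was used for matrix products, by symplectic methods, in [1].

THEOREM 3.2. (Linearization Theorem) *There is a $k$-dimensional $S$ with $\delta_l(G,S)\ge\alpha_l$ for $l\le p$ if and only if $\alpha$ is admissible for $\varphi$.*

*Proof.* For $0<t\le1$ put
$$\Phi_t=\varphi_mI+t(\Phi-\varphi_mI),\qquad G_t=c(\Phi_t)^2,\qquad \theta(t)=\max_S\min_{l\le p}\frac{\delta_l(G_t,S)}{t\alpha_l}.$$
Each $G_t$ is one-sided, $\phi(G_t)=\Phi_t$, and $G_1=G$. The function $\theta(t)$ is continuous by compactness.

Apply Theorem 3.1 to $G_t$ and $t\alpha$. Since $\mathcal I_+$ and $\mathcal I_-$ have equal size, the shift by $\varphi_m$ cancels in (8), and then so does the factor $t$. Hence $\theta(t)$ is either zero or one of the finitely many numbers
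$$\Big(\sum_{\mathcal I_+}\varphi_i-\sum_{\mathcal I_-}\varphi_i\Big)\Big/(\alpha_{l_1}+\dots+\alpha_{l_r}),$$
which do not depend on $t$. So $\theta(t)$ is constant.

It remains to let $t\to0$. Write $c_0=c(\varphi_m)$ and $s_0=s(\varphi_m)$, both positive. The blocks of $G_t$ satisfy, uniformly in $S$,
$$B=2\kappa c_0s_0\,t\,S_\perp^T\Phi S+O(t^2),\qquad \kappa C(C-I)=c_0^2s_0^2I+O(t).$$
By (6), $s(\delta_l)$ is the $l$th singular value of $B[\kappa C(C-I)]^{-1/2}$. Thus $\delta_l(G_t,S)/t\to2\sigma_l(S_\perp^T\Phi S)$ uniformly, and
$$\theta(1)=\max_S\min_{l\le p}2\sigma_l(S_\perp^T\Phi S)/\alpha_l .$$
By Lemma 2.4, $\theta(1)\ge1$ exactly when $\alpha$ is admissible. □

We now return to the update (2), (3), where $G$ need not be one-sided. Fix $\tau>0$ and a sign $\pm$. A number $x$ *passes* if $\pm(x-\tau)\ge0$, and *fails* otherwise. Given the vector $a^\pm$ of (4) and numbers $\gamma_1\ge\dots\ge\gamma_n>0$, define the following data.

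- $u$ and $v$ are the numbers of passing entries of $a^\pm$ and of $\gamma$.
- $b_1\le\dots\le b_{d-u}$ are the values of $\phi$ at the failing entries of $a^\pm$.
- $\varphi_1\ge\dots\ge\varphi_{n-v}$ are the values of $\phi$ at the failing entries of $\gamma$.

THEOREM 3.3. (Spectral Rank-Restoration Theorem) *Let $H$ be positive semi-definite of order $n>k$ and rank at least $k$. Let $G$ range over the symmetric matrices with eigenvalues $\gamma_1\ge\dots\ge\gamma_n>0$, and let $S$ range over the $n\times k$ matrices with $S^THS$ nonsingular. Define $H_+$ by (2) and (3). Then the following hold for $1\le j\le n$.*

1. *The values of $\lambda_j(H_+)$ form a compact interval.*
2. *Put $p=j-u-v$. Some $H_+$ has at least $j$ passing eigenvalues if and only if $j\le u+k$ and either*

   *(a) $p\le0$, or*

   *(b) $1\le p\le d-u$ and $(b_p,\dots,b_1)$ is admissible for $(\varphi_1,\dots,\varphi_{n-v})$ in the sense of (5).*

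*With the sign $+$, part 2 decides whether $\max\lambda_j(H_+)\ge\tau$. With the sign $-$, it decides whether $\min\lambda_{n+1-j}(H_+)\le\tau$. It therefore determines both endpoints of every interval.*

*Proof.* We first dispose of the reduction step. Given $G$ and $S$, let $A^\pm$ be obtained from $H/S$ by changing its eigenvalues on $S^\perp$ to $a^\pm$ and keeping the eigenvectors. By Lemma 2.2,

$$A^-+P\preceq H_+\preceq A^++P. \tag{18}$$

Conversely, consider any triple $(G,S,A)$ in which $A$ is symmetric, $AS=0$, and $A$ has spectrum $a^\pm$ on $S^\perp$. By Lemma 2.2, an orthogonal similarity carries it to a triple in which $S$ lies in the range of $H$ and $A=H/S$.

The pairs $(G,S)$ with $S$ in the range of $H$ form a compact connected set, on which $\lambda_j(H_+)$ is continuous. By (18) and the last observation, the overall maximum and minimum are attained on this set. This proves part 1. For part 2 it now suffices to study $A+P$ for the triples just described.

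We prove the *only if* part. Suppose that $A+P$ has at least $j$ passing eigenvalues. For the sign $+$, the matrix $A$ has $u$ passing eigenvalues and $P$ has rank $k$. For the sign $-$, the matrix $A$ has $u+k$ passing eigenvalues and $P\succeq0$. In both cases $j\le u+k$.

Assume $p\ge1$, so that $k-v\ge p$. Let $\mathcal V$ be the span of the eigenvectors of $G$ with failing eigenvalues. It has codimension $v$, so we can choose $S_0\subseteq S\cap\mathcal V$ of dimension $k-v$. Put $P_0=G-G/S_0$. The matrices $G^{-1/2}PG^{-1/2}$ and $G^{-1/2}P_0G^{-1/2}$ are the orthogonal projectors onto $G^{1/2}S$ and $G^{1/2}S_0$. Hence $P-P_0$ is positive semi-definite of rank $v$.

Apply Lemma 2.5 to $A+P_0$ and $S_0$. The restriction $G_{\mathcal V}$ is one-sided, and all eigenvalues of $S_0^TGS_0$ fail. The matrix (6) is $W=W_{\mathcal V}\oplus\tau I_v$, where $W_{\mathcal V}$ has order $d$ and angles $\delta_l=\delta_l(G_{\mathcal V},S_0)$. The restriction $A_0$ of $A$ to $S_0^\perp$ has the eigenvalues $a^\pm$ and $v$ additional zeros.

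For the sign $+$, the matrix $A+P_0$ has at least $j-v=u+p$ passing eigenvalues. So $A_0-W$ has at least $u+p$ nonnegative eigenvalues. Since $W$ is positive definite and $A_0$ has rank at most $d$, we get $u+p\le d$. For $1\le i\le p$, Lemma 2.1 gives
$$0\le\lambda_{u+p}(A_0-W)\le\lambda_{u+i}(A_0)+\lambda_{p+1-i}(-W)=\tau\cos^2b_i-\tau\cos^2\delta_{p+1-i}.$$

For the sign $-$, the matrix $A+P_0\preceq A+P$ has at least $j$ passing eigenvalues. So $W-A_0$, which has order $d+v$, has at least $u+v+p$ nonnegative eigenvalues. Again $u+p\le d$, and
$$0\le\lambda_{u+v+p}(W-A_0)\le\lambda_{p+1-i}(W)+\lambda_{u+v+i}(-A_0)=\tau\cosh^2\delta_{p+1-i}-\tau\cosh^2b_i.$$

In both cases

$$\delta_l\ge b_{p+1-l},\qquad l=1,\dots,p. \tag{19}$$

Since $p\le\min(k-v,d)$, Theorem 3.2 applies to $G_{\mathcal V}$ and gives (b).

We now prove the *if* part. In case (a), let $S$ be spanned by $k$ eigenvectors of $G$, of which $\min(v,k)$ have passing eigenvalues. Then $A+P$ has $u+\min(v,k)\ge j$ passing eigenvalues.

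In case (b) we have $p\le\min(k-v,d)$. Theorem 3.2 supplies $S_0\subseteq\mathcal V$ of dimension $k-v$ that satisfies (19). Let $S=\mathcal V^\perp\oplus S_0$, so that $S^\perp$ is the space on which $W_{\mathcal V}$ acts. Give $A$ the eigenvectors of $W_{\mathcal V}$. For $l\le p$, place the entry of $a^\pm$ that corresponds to $b_{p+1-l}$ on the eigenvector belonging to $\delta_l$. Place the other entries arbitrarily.

On $S^\perp$, the matrix $\pm(A-W_{\mathcal V})$ has $p$ nonnegative eigenvalues by (19). It has $u$ more from the passing entries of $a^\pm$, because $\pm(\tau I-W_{\mathcal V})\succeq0$. By Lemma 2.5, $A+P$ has at least $u+p$ passing eigenvalues on $\mathcal V$. On $\mathcal V^\perp$ it agrees with $G$ and has $v$ more. The total is at least $j$. □

For $p=2$ and $m=n-v$, admissibility consists of four inequalities:
$$b_2\le\varphi_1-\varphi_m,\qquad b_1\le\varphi_1-\varphi_{m-1},\qquad b_1\le\varphi_2-\varphi_m,$$
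$$b_1+b_2\le\varphi_1+\varphi_2-\varphi_{m-1}-\varphi_m .$$

To see that examples of order two do not suffice, take $n=4$, $k=2$, $\tau=1$ and $0<\epsilon<\pi/8$. Let $\gamma_i=\cos^2(i\epsilon)$, and let $H$ be positive definite with $\eta_1=\cos^2(3\epsilon/2)$ and $\eta_2=\cos^2(5\epsilon/2)$. Then $\varphi=(4,3,2,1)\epsilon$ and $(b_2,b_1)=(5/2,3/2)\epsilon$. The four inequalities hold, so $\lambda_2(H_+)\ge1$ is attainable.

Suppose, however, that $G$ splits along two orthogonal planes, each of which meets $S$ in a line. By Theorem 3.2 applied in each plane, $(\delta_1,\delta_2)$ is bounded entrywise by $(3,1)\epsilon$, $(2,2)\epsilon$ or $(1,1)\epsilon$. None of these is compatible with (19), so $\lambda_2(H_+)<1$.

We turn to the cases with $p\le1$, which include the classical formula (1). Write $\mu=\gamma_n$ and $L=\gamma_1$. For $h>0$ let

$$q_h(t)=t^3-(h+\mu+L)\,t+2\sqrt{h\mu L}. \tag{20}$$

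This cubic is convex for $t>0$ and positive at 0. Moreover $q_h(\sqrt h)=-\sqrt h(\sqrt L-\sqrt\mu)^2\le0$, and by symmetry $q_h\le0$ at $\sqrt\mu$ and $\sqrt L$ as well. So its positive roots $t_-(h)\le t_+(h)$ enclose these three points. Define
$$f_-(h):=t_-(\min\{h,L\})^2,\qquad f_+(h):=t_+(\max\{h,\mu\})^2 .$$
Then $0<f_-(h)\le\min\{h,\mu\}$ and $f_+(h)\ge\max\{h,L\}$.

COROLLARY 3.4. *In Theorem 3.3, suppose that $H$ is positive definite.*

1. *For every $k$, $\ \min\lambda_n(H_+)=f_-(\eta_n)$ and $\max\lambda_1(H_+)=f_+(\eta_1)$.*
2. *For $k=1$, the values of $\lambda_j(H_+)$ form the interval*
$$\big[\max\{\eta_{j+1},f_-(\eta_j)\},\ \min\{\eta_{j-1},f_+(\eta_j)\}\big].$$
*Here $\eta_0=\infty$ and $\eta_{n+1}=0$. For $j=1$ the term $f_-(\eta_1)$ is replaced by $\mu$, and for $j=n$ the term $f_+(\eta_n)$ is replaced by $L$.*

*Proof.* We first show that

$$\begin{aligned}&\text{for }\tau>\max\{h,L\}:&&\phi(h)\le\phi(\mu)-\phi(L)\iff\tau\le f_+(h),\\ &\text{for }\tau<\min\{h,\mu\}:&&\phi(h)\le\phi(L)-\phi(\mu)\iff\tau\ge f_-(h).\end{aligned} \tag{21}$$

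In the first line, the inequality on the left is false whenever $h\le\mu$, so we may assume $h\ge\mu$. Then
$$\tau^{-3/2}q_h(\sqrt\tau)=\big[\cos(\phi(h)-\phi(L))-\cos\phi(\mu)\big]\big[\cos\phi(\mu)-\cos(\phi(h)+\phi(L))\big].$$
In the second line we may likewise assume $h\le L$, and
$$\tau^{-3/2}q_h(\sqrt\tau)=\big[\cosh\phi(L)-\cosh(\phi(h)-\phi(\mu))\big]\big[\cosh(\phi(h)+\phi(\mu))-\cosh\phi(L)\big].$$
In each product the first factor is positive. So the inequality on the left of (21) is equivalent to $q_h(\sqrt\tau)\le0$, which proves (21).

For part 1, apply Theorem 3.3 with $j=1$ and each sign. Either $p\le0$, or $u=v=0$ and the only Horn inequality is the one in (21).

For part 2 with the sign $+$, the condition $j\le u+1$ means $\tau\le\eta_{j-1}$. Given this, case (a) holds when $\tau\le L$, or when $j<n$ and $\tau\le\eta_j$. Otherwise $p=1$, and case (b) requires $j<n$ and $\phi(\eta_j)\le\phi(\mu)-\phi(L)$. Now (21) gives the upper endpoint. The lower endpoint follows in the same way with the sign $-$. □

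Since $f_-(\eta_n)>0$, part 1 recovers the maintenance of positive definiteness proved in [4], with the best possible margin. When $G=I$, part 2 shows that the eigenvalues interlace and move toward one, as in [5]. The bounds remain exact under iteration.

COROLLARY 3.5. *Let $0<\mu<L$, and let $H_0$ be positive definite with extreme eigenvalues $\eta_n\le\eta_1$. Let $H_{i+1}$ be obtained from $H_i$ by (2) and (3), with any $S_i$ of full column rank less than $n$ and any $G_i$ with spectrum in $[\mu,L]$. Put $\ell_0=\eta_n$, $\ell_{i+1}=f_-(\ell_i)$, $e_0=\eta_1$ and $e_{i+1}=f_+(e_i)$. Then*
$$\ell_i\le\lambda_n(H_i),\qquad\lambda_1(H_i)\le e_i .$$
*Each of the two bounds is attained for all $i$ by a suitable sequence of updates. Moreover,*
$$\frac{\ell_{i+1}}{\ell_i}\to\frac{4\mu L}{(\mu+L)^2},\qquad e_{i+1}-e_i\to(\sqrt L-\sqrt\mu)^2 .$$

*Proof.* By (21), both $f_\pm$ are nondecreasing in $h$. Also by (21), enlarging $[\mu,L]$ can only decrease $f_-$ and increase $f_+$. The bounds follow by induction from part 1 of Corollary 3.4. That statement applies to any positive definite $H_i$, so equality can be arranged at every step.

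Since $q_h(\sqrt h)<0$, we have $f_-(h)<h<f_+(h)$. By continuity, $\ell_i\to0$ and $e_i\to\infty$. At a positive root, (20) gives $t^2=h+\mu+L-2\sqrt{h\mu L}/t$. Hence $t_-(h)^2/h\to4\mu L/(\mu+L)^2$ as $h\to0$, and $t_+(h)^2-h\to\mu+L-2\sqrt{\mu L}$ as $h\to\infty$. □

The bounds of Corollary 3.5 apply in particular to BFGS and limited memory BFGS matrices for a function whose Hessians have spectra in $[\mu,L]$. Their sharpness refers to arbitrary choices of $S_i$ and $G_i$. We do not claim that a line search on a single function produces the extremal choices.

## 4. Summary and Conclusions.

Rank reduction followed by rank restoration was known to maintain positive definiteness exactly when the restoration has the secant form (3). For all restorations of this form, and for positive semi-definite $H$ of rank at least $k$, Theorem 3.3 gives the exact range of every eigenvalue of the result in terms of the spectra of $H$ and $G$. The reduction step enters only through interlacing. The restoration step enters through angles that obey Horn's inequalities, by Theorems 3.1 and 3.2. Since the update is invariant under congruence, the same results hold for eigenvalues relative to any fixed positive definite matrix, such as the Hessian at a nondegenerate minimizer.

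We have treated one eigenvalue at a time, and for repeated updates only the two extreme ones. The joint range of several eigenvalues, the case of indefinite $G$, and a singular value version of the rectangular restoration theorem of [4] are not settled here.

## REFERENCES

[1] A. Alekseev, E. Meinrenken and C. Woodward, Linearization of Poisson actions and singular values of matrix products, Ann. Inst. Fourier, 51(2001), 1691–1717.

[2] S. Bradley and C. Greif, Eigenvalue bounds for saddle-point systems with singular leading blocks, arXiv:2205.15430, 2022.

[3] R. H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, SIAM J. Numer. Anal., 26(1989), 727–739.

[4] M. T. Chu, R. E. Funderlic and G. H. Golub, Rank modifications of semi-definite matrices with applications to secant updates, preprint; journal version in SIAM J. Matrix Anal. Appl., 20(1998), 428–436. Statement numbers refer to the preprint.

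[5] R. Fletcher, A new approach to variable metric algorithms, Comput. J., 13(1970), 317–322.

[6] S. Fomin, W. Fulton, C.-K. Li and Y.-T. Poon, Eigenvalues, singular values, and Littlewood–Richardson coefficients, Amer. J. Math., 127(2005), 101–127.

[7] S. Friedland, Finite and infinite dimensional generalizations of Klyachko's theorem, Linear Algebra Appl., 319(2000), 3–22.

[8] W. Fulton, Eigenvalues, invariant factors, highest weights, and Schubert calculus, Bull. Amer. Math. Soc., 37(2000), 209–249.

[9] W. Fulton, Eigenvalues of majorized Hermitian matrices and Littlewood–Richardson coefficients, Linear Algebra Appl., 319(2000), 23–36.

[10] W. Gao and D. Goldfarb, Block BFGS methods, SIAM J. Optim., 28(2018), 1205–1231.

[11] S. Gratton, A. Sartenaer and J. Tshimanga, On a class of limited memory preconditioners for large scale linear systems with multiple right-hand sides, SIAM J. Optim., 21(2011), 912–935.

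[12] A. Horn, Eigenvalues of sums of Hermitian matrices, Pacific J. Math., 12(1962), 225–241.

[13] A. A. Klyachko, Stable bundles, representation theory and Hermitian operators, Selecta Math., 4(1998), 419–445.

[14] A. Knutson and T. Tao, The honeycomb model of $GL_n(\mathbb C)$ tensor products I: Proof of the saturation conjecture, J. Amer. Math. Soc., 12(1999), 1055–1090.

[15] C.-K. Li and Y.-T. Poon, Off-diagonal submatrices of a Hermitian matrix, Proc. Amer. Math. Soc., 132(2004), 2849–2856.

[16] D. Li, Two-sided L-BFGS: Safeguarded quasi-Newton optimization with convergence rates for ill-conditioned problems, arXiv:2612.36017, 2026.

[17] D. P. O'Leary and A. Yeremin, The linear algebra of block quasi-Newton algorithms, Linear Algebra Appl., 212/213(1994), 153–168.

[18] R. B. Schnabel, Quasi-Newton methods using multiple secant equations, Technical Report CU-CS-247-83, University of Colorado, Boulder, 1983.
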